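# SELECTING SMALL QUANTILES WITH COMMON RANDOM NUMBERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Simulated systems are usually compared on common random numbers (CRN), whereas the large deviations theory of quantile selection assumes independent sampling. CRN can backfire. We show that the harm is small when systems are ranked by a tail of their output distribution. Replications must be independent and identically distributed, but the dependence among systems is arbitrary. Let $\alpha<1/2$ and let $\alpha n$ be an integer. Then $n$ common replications of each of $d$ systems select the $m$ smallest $\alpha$-quantiles with an error probability at most $95/\sqrt{1-2\alpha}$ times that of $(1-\alpha)n$ independent replications. This holds for all $d$, all $m$ and all distributions. A second finite-sample bound covers every monotone statistic of the lower $\alpha$-tail, including tail means. It implies that, under equal allocation, CRN retain at least a fraction $1-\alpha$ of the exponential decay rate of the error probability. For quantiles this fraction is attained. For two systems and $\alpha\le1/4$, we also show that a sequential procedure cannot make the worst-case loss much smaller than $\alpha$ without giving up most of the CRN rate on some model.

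## 1 INTRODUCTION

In ranking and selection (R&S), a limited simulation budget is used to decide which of several designs are best. The experimenter chooses how many replications each design receives, and also whether the designs share their random numbers. Sharing can remove most of the noise from a comparison. It can also add noise (Wright and Ramsay 1979), and in a complex model it is seldom possible to check beforehand which will happen.

Many designs are judged by a tail of their output, through Value at Risk, expected shortfall or a service level. Pasupathy, Szechtman, and Yücesan (2010) derived the decay rate of the probability of incorrectly selecting the $m$ smallest quantiles, and characterized the allocation that maximizes it. Their work extends the approach of Glynn and Juneja (2004) for means. Peng et al. (2021) and Shin, Broadie, and Zeevi (2022) give sequential procedures for quantile selection. These analyses treat the populations as independent.

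Existing guarantees for CRN use properties of the model. Glasserman and Yao (1992) rely on monotonicity and continuity. Dai and Chen (1997) study ordinal comparison under dependence and identify benefits of positive dependence. Nelson and Matejcik (1995) and Fu et al. (2007) work with correlated normal outputs. A recent preprint (arXiv:2612.30107) shows that shared inputs can improve the minimax rate of selection by expected shortfall. For arbitrary dependence, the best general guarantee known to us comes from the Cauchy–Schwarz inequality and retains half of the decay rate.

Second moments suggest that tails behave better. Two events of probability $\alpha\le1/2$ have correlation at least $-\alpha/(1-\alpha)$. Similarly, the $k$th smallest and $k$th largest of $n\ge 2k$ observations have correlation at most $k/(n+1-k)$ (Székely and Móri 1985). These facts do not control the small probabilities that matter in R&S.

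We prove that the error probability itself obeys the corresponding bound, at finite budgets and with universal constants. Theorem 1 treats all monotone tail statistics. Theorem 2 treats equal sample sizes and a common level $\alpha<1/2$ with $\alpha n$ an integer, and it bounds the harm by the loss of $\alpha n$ replications and a factor $95/\sqrt{1-2\alpha}$. When 5% quantiles are compared on equal samples, CRN can therefore cost at most 5% of the decay rate, while the possible gain is unbounded. The main tool is a Hölder-type inequality for the two ends of an ordered sample. Up to a factor of 3, it is the analogue of the Gaussian hypercontractive inequality of Nelson (1973).

Section 2 defines the problem and reduces it to pairs of populations. Sections 3 and 4 prove the two theorems. Section 5 deals with decay rates, sharpness, unequal allocations and sequential procedures.

## 2 PROBLEM DEFINITION

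Replication $r$ produces a vector $(X_{1,r},\dots,X_{d,r})$. These vectors are independent and identically distributed (IID) across $r$, and their joint law is arbitrary. Let $F_i$ be the distribution function of $X_{i,r}$. Population $i$ is observed on replications $1,\dots,n_i$, and its ordered sample is $X_{i,1:n_i}\le\dots\le X_{i,n_i:n_i}$. It is scored by a *tail statistic*

$$Y_i=T_i(X_{i,1:n_i},\dots,X_{i,k_i:n_i}),$$

where $T_i$ is real-valued, Borel and nondecreasing in each argument. The sample $\alpha_i$-quantile $X_{i,\lceil\alpha_in_i\rceil:n_i}$ is one example. It estimates $q_i=\inf\{x:F_i(x)\ge\alpha_i\}$. The average of the $k_i$ smallest observations is another.

Let $\mathcal A=\{1,\dots,m\}$ be the populations that should be selected, and let $\mathcal B=\{m+1,\dots,d\}$, where $1\le m<d$. The event of incorrect selection is

$$IS=\Big\{\max_{i\in\mathcal A}Y_i\ge\min_{j\in\mathcal B}Y_j\Big\}.$$

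We write $P^{\rm com}$ for its probability in the model above. We write $P^{\rm ind}$ for its probability when the populations are sampled independently from the same marginals $F_i$. Statistics of the largest observations are covered by changing signs and exchanging $\mathcal A$ and $\mathcal B$.

The first result passes from pairs of populations to the full selection problem.

**Proposition 1.** *Let $Y_1',\dots,Y_d'$ be independent real random variables, and put $P'=P(\max_{\mathcal A}Y_i'\ge\min_{\mathcal B}Y_j')$. Suppose that for some $C\ge1$ and $\gamma\in[1/2,1]$,*

$$P(Y_i\ge x,\ Y_j\le y)\le C\,[P(Y_i'\ge x)\,P(Y_j'\le y)]^\gamma \tag{1}$$

*for all $i\in\mathcal A$, $j\in\mathcal B$ and real $x,y$. Then*

$$P(IS)\le15.02\,C\,[m(d-m)\log_2(2/P')]^{1-\gamma}\,P'^{\,\gamma},$$

*where the right side is read as $0$ if $P'=0$. If $\gamma=1$, then $P(IS)\le10.02\,CP'$.*

*Proof.* Let $V=\max_{\mathcal A}Y_i$ and $W=\min_{\mathcal B}Y_j$. Put

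$$\sigma(x)=\sum_{\mathcal A}P(Y_i'\ge x),\qquad\tau(y)=\sum_{\mathcal B}P(Y_j'\le y).$$

Letting $x\to-\infty$ or $y\to\infty$ in (1) bounds the one-dimensional tails. Apply the union bound and Hölder's inequality, dropping the condition on $V$ when $\sigma>1$ and the condition on $W$ when $\tau>1$. This gives

$$P(V\ge x,W\le y)\le C[m(d-m)]^{1-\gamma}\,[\min(1,\sigma(x))\min(1,\tau(y))]^\gamma .$$

Let $S(x)=P(\max_{\mathcal A}Y_i'\ge x)$ and $T(y)=P(\min_{\mathcal B}Y_j'\le y)$. Independence gives $S\ge1-e^{-\sigma}\ge(1-e^{-1})\min(1,\sigma)$, and likewise for $T$. Since $(1-e^{-1})^{-2}<2.503$,

$$P(V\ge x,W\le y)\le K[S(x)T(y)]^\gamma,\qquad K=2.503\,C[m(d-m)]^{1-\gamma}. \tag{2}$$

For $0<u<1$ let $Q(u)=\sup\{x:S(x)\ge u\}$. Set $x_0=-\infty$ and $x_l=Q(2^{-l})$ for $l\ge1$. Then $S(x)\le2^{-l}$ for $x>x_l$. By (2), almost surely $V\le x_l$ for some $l\ge1$. On $IS$, the first such $l$ satisfies $V>x_{l-1}$ and $W\le x_l$. Hence

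$$P(IS)\le K\sum_{l\ge1}w_l^\gamma,\qquad w_l=2^{1-l}T(x_l).$$

If $U$ is uniform, $Q(U)$ has the law of $\max_{\mathcal A}Y_i'$. Therefore

$$P'=\int_0^1T(Q(u))\,du\ge\sum_{l\ge1}2^{-l-1}T(x_l)=\tfrac14\sum_{l\ge1}w_l .$$

This settles the cases $\gamma=1$ and $P'=0$.

Otherwise let $J=\lceil\log_2(1/P')\rceil$. Use Hölder's inequality for $l\le J$, and $w_l\le2^{1-l}$ for $l>J$, to get

$$\sum_lw_l^\gamma\le J^{1-\gamma}(4P')^\gamma+\frac{P'^{\,\gamma}}{1-2^{-\gamma}} .$$

The convex function $4^\gamma+(1-2^{-\gamma})^{-1}$ is at most 6 at both ends of $[1/2,1]$, and $\max(1,J)\le\log_2(2/P')$. The result follows. □

## 3 GENERAL CASE

We first identify the worst dependence for the left side of (1). Let $U_1,\dots,U_c$ be IID uniform on $(0,1)$, let $2k\le c$, and put

$$a=U_{k:c},\qquad b=1-U_{c-k+1:c}.$$

Then $(a,b,1-a-b)$ has the Dirichlet distribution with parameters $(k,k,c+1-2k)$. The next result is a standard rearrangement argument (compare Tchen 1980).

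**Proposition 2.** *Let $\phi,\psi:\mathbb R^c\to[0,1]$ be Borel functions of the $k$ smallest of their arguments, with $\phi$ nondecreasing and $\psi$ nonincreasing. Define*

$$f(a)=E[\phi((F_i^{-1}(U_r))_{r\le c})\mid a],\qquad g(b)=E[\psi((F_j^{-1}(1-U_r))_{r\le c})\mid b].$$

*Then $E[\phi((X_{i,r})_{r\le c})\,\psi((X_{j,r})_{r\le c})]\le E[f(a)g(b)]$.*

*Proof.* Replace the pairs $(X_{i,r},X_{j,r})$ by $(F_i^{-1}(U_r),F_j^{-1}(1-U_r))$, one replication at a time. Given the other replications, the integrand is a nondecreasing function of $X_{i,r}$ times a nonincreasing function of $X_{j,r}$. After the replacement, each factor has the same law as before and is nondecreasing in $U_r$. By the Hardy–Littlewood rearrangement inequality, the expectation does not decrease.

After all the replacements, $\phi$ depends on the $k$ smallest $U_r$ and $\psi$ on the $k$ largest. Given $(a,b)$, the $k-1$ points below $a$ and the $k-1$ points above $1-b$ are independent uniform samples from $(0,a)$ and $(1-b,1)$. The expectation is therefore $E[f(a)g(b)]$. □

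The following inequality is the main step.

**Proposition 3.** *Let $2k\le c$, $\kappa=k/(c+1)$ and $\gamma=1-\kappa$. For all nonnegative Borel $f$ and $g$,*

$$E[f(a)g(b)]\le3\,\big(Ef(a)^{1/\gamma}\big)^\gamma\big(Eg(b)^{1/\gamma}\big)^\gamma .$$

*Proof.* Put $N=c+1$ and $k_0=N-2k\ge1$, and let $B$ denote the beta function. Change variables to

$$s=\log\frac a{1-a},\qquad t=\log\frac b{1-b},\qquad z=e^{s+t}=\frac{ab}{(1-a)(1-b)} .$$

Then

$$1-a-b=(1-a)(1-b)(1-z). \tag{3}$$

Each of $s$ and $t$ has the density $h(s)=a^k(1-a)^{N-k}/B(k,N-k)$. By (3), their joint density is

$$\frac{(ab)^k\,[(1-a)(1-b)]^{k_0}\,(1-z)^{k_0-1}}{B(k,N-k)\,B(k,k_0)},\qquad z<1 .$$

Since $k\gamma=k-k\kappa$ and $(N-k)\gamma=k_0+k\kappa$, the joint density factors as $h(s)^\gamma h(t)^\gamma H(s+t)$, where

$$H(\log z)=\frac{B(k,N-k)^{1-2\kappa}}{B(k,k_0)}\;z^{k\kappa}(1-z)^{k_0-1}\,\mathbf 1\{z<1\}.$$

Young's inequality (Lieb and Loss 2001, Theorem 4.2) states that

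$$\iint F(s)G(t)H(s+t)\,ds\,dt\le\|F\|_p\|G\|_q\|H\|_r$$

for nonnegative functions and $p,q,r\ge1$ with $1/p+1/q+1/r=2$. Take $F=fh^\gamma$, $G=gh^\gamma$, $p=q=1/\gamma$ and $r=1/(2\kappa)$. This gives the proposition with 3 replaced by

$$\|H\|_r=\frac{B(k,N-k)^{1-2\kappa}\,B(k/2,v)^{2\kappa}}{B(k,k_0)},\qquad v=1+\frac{k_0-1}{2\kappa}. \tag{4}$$

It remains to bound (4).

First we replace $v$ by $v_0=k_0/(2\kappa)$. Note that $v_0\ge v\ge k_0$. The digamma function $\Psi$ has a decreasing derivative, and $\Psi'(v)\le2/v$ for $v\ge1$. Hence

$$2\kappa\log\frac{B(k/2,v)}{B(k/2,v_0)}\le2\kappa(v_0-v)\,\frac k2\,\Psi'(v)\le\frac{(1-2\kappa)k}{k_0}=\kappa .$$

Next let

$$\tilde B(x,y)=\sqrt{\frac{2\pi(x+y)}{xy}}\;\frac{x^xy^y}{(x+y)^{x+y}} .$$

The remainder in Stirling's formula for $\log\Gamma(x)$ is positive, decreasing and less than $1/(12x)$. Thus $\tilde B\le B\le\tilde B\exp\big(\frac1{12x}+\frac1{12y}\big)$. Replacing each $B$ by $\tilde B$ in (4), with $v_0$ in place of $v$, therefore costs a factor of at most $e^{1/4}$.

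Using $k/2+v_0=N\gamma^2/(2\kappa)$, the three terms are

$$\tilde B(k,N-k)=\sqrt{\frac{2\pi}{N\kappa\gamma}}\;[\kappa^\kappa\gamma^\gamma]^N,$$

$$\tilde B(k,k_0)=\sqrt{\frac{2\pi\gamma}{N\kappa(1-2\kappa)}}\;[\kappa^\kappa(1-2\kappa)^{1-2\kappa}\gamma^{-\gamma}]^N,$$

$$\tilde B(k/2,v_0)^{2\kappa}=\Big(\frac{4\pi\gamma^2}{N\kappa(1-2\kappa)}\Big)^\kappa[\kappa^{2\kappa^2}(1-2\kappa)^{1-2\kappa}\gamma^{-2\gamma^2}]^N .$$

All dependence on $N$ cancels, and we obtain

$$\|H\|_r\le e^{\kappa+1/4}\;2^\kappa\,\gamma^{3\kappa-1}(1-2\kappa)^{1/2-\kappa}.$$

If $\kappa\ge1/3$, the logarithm of the right side is at most $\frac34+\frac12\log2<\log3$. If $\kappa<1/3$, then $(3\kappa-1)\log\gamma\le\kappa(1-3\kappa)/\gamma\le1/8$, and the logarithm is less than 1. □

**Theorem 1.** *Let $\kappa=\min\{1/2,\ \max_ik_i/(1+\min_in_i)\}$. For all tail statistics, all sample sizes and every joint law of the outputs,*

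$$P^{\rm com}\le46\,\big[m(d-m)\log_2(2/P^{\rm ind})\big]^{\kappa}\,\big(P^{\rm ind}\big)^{1-\kappa}.$$

*The right side is read as $0$ if $P^{\rm ind}=0$.*

*Proof.* Let the $Y_i'$ be independent, with $Y_i'$ distributed as $Y_i$. By Proposition 1, it suffices to verify (1) with $C=3$ and $\gamma=1-\kappa$. For $\kappa=1/2$ this follows from the Cauchy–Schwarz inequality.

Otherwise let $k=\max_ik_i$, fix $i\in\mathcal A$ and $j\in\mathcal B$, and put $c=\min(n_i,n_j)$. Then $c\ge2k$. At most one of the two populations has observations beyond replication $c$. Condition on those observations, which are independent of the first $c$ replications.

The indicators $\phi=\mathbf 1\{Y_i\ge x\}$ and $\psi=\mathbf 1\{Y_j\le y\}$ then satisfy the hypotheses of Proposition 2. Since $0\le f,g\le1$, Propositions 2 and 3 give

$$E[\phi\psi]\le3\,(E\phi\,E\psi)^{1-k/(c+1)}\le3\,(E\phi\,E\psi)^{1-\kappa},$$

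with all expectations conditional. Only one of $E\phi$ and $E\psi$ depends on the conditioning. Jensen's inequality for the concave function $u^{1-\kappa}$ removes it. □

No density, moment or continuity assumption has been used. In particular, Theorem 1 applies to discrete outputs and to tail means of heavy-tailed outputs.

## 4 QUANTILE CASE

For sample quantiles, the harm can be expressed as a loss of replications. The bound then involves neither $d$ nor $m$. Write $P_n^{\rm com}$ and $P_n^{\rm ind}$ for the error probabilities when every population has $n$ observations and is scored by its sample $\alpha$-quantile.

**Theorem 2.** *Let $0<\alpha<1/2$, and let $\alpha n$ be a positive integer. For all $d$, all $m$ and every joint law of the outputs,*

$$P_n^{\rm com}\le\frac{95}{\sqrt{1-2\alpha}}\;P^{\rm ind}_{(1-\alpha)n}.$$

*If $\alpha^2n$ is also an integer, 95 can be replaced by 13.*

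*Proof.* Put

$$k=\alpha n,\qquad n'=n-k,\qquad\nu=n-2k,\qquad\ell=\lfloor\alpha k\rfloor,\qquad k'=\lceil\alpha n'\rceil=k-\ell .$$

Note that $n'-k'=\nu+\ell$. Let $Y_i'$ be the sample quantiles of independent samples of size $n'$. By Proposition 2 with $c=n$,

$$P(Y_i\ge x,Y_j\le y)\le P(F_i^{-1}(a)\ge x,\ F_j^{-1}(b)\le y).$$

Let $\varrho(a,b)$ be the density of $(a,b)$ divided by the density of two independent copies of $U_{k':n'}$. Then (1) holds with $\gamma=1$ and $C=\sup\varrho$.

The first density is $n!\,(ab)^{k-1}(1-a-b)^\nu/[(k-1)!^2\,\nu!]$. Using (3), we find that $\varrho$ depends only on $z$:

$$\varrho=\Big(\frac k{k'}\Big)^2\frac{\binom nk}{\binom k\ell\binom{n'}{k'}}\;\binom{\nu+\ell}{\ell}z^\ell(1-z)^\nu,\qquad z<1. \tag{5}$$

Suppose that $\ell=0$, so that $k^2<n$. Then $n-2k+1\ge k^2-2k+2\ge k^2/2$, and

$$\varrho\le\frac{\binom nk}{\binom{n-k}k}\le\Big(1+\frac k{n-2k+1}\Big)^k\le e^2 .$$

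Now suppose that $\ell\ge1$. Let $\beta(L,p;j)=\binom Ljp^j(1-p)^{L-j}$, and let

$$\mathrm{kl}(u,p)=u\log\frac up+(1-u)\log\frac{1-u}{1-p}.$$

For $0<j<L$, the standard bounds on binomial coefficients (Gallager 1968, Problem 5.8) are

$$\sqrt{\frac L{8j(L-j)}}\le\beta(L,p;j)\,e^{L\,\mathrm{kl}(j/L,\,p)}\le\sqrt{\frac L{2\pi j(L-j)}} .$$

Equation (5) can be written as

$$\varrho=\Big(\frac k{k'}\Big)^2\frac{\beta(n,\alpha;k)\,\beta(\nu+\ell,z;\ell)}{\beta(k,\alpha;\ell)\,\beta(n',\alpha;k')} .$$

Apply the upper bound in the numerator and the lower bound in the denominator. This gives

$$\varrho\le\frac4\pi\cdot\frac k{k'}\cdot\frac{\nu+\ell}{n'}\cdot\sqrt{\frac n\nu}\;e^D,\qquad D=k\,\mathrm{kl}(\ell/k,\alpha)+n'\,\mathrm{kl}(k'/n',\alpha).$$

Here $k/k'\le1/(1-\alpha)$, $(\nu+\ell)/n'\le1-\alpha$ and $n/\nu=1/(1-2\alpha)$.

Let $\delta=\alpha k-\ell=k'-\alpha n'\in[0,1)$. Since $\mathrm{kl}(u,p)\le(u-p)^2/[p(1-p)]$ and $\alpha k\ge1+\delta$,

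$$D\le\frac{\delta^2}{\alpha k(1-\alpha)^2}\le\frac{4\delta^2}{1+\delta}\le2 .$$

In both cases, therefore, $C\le(4e^2/\pi)/\sqrt{1-2\alpha}$. If $\alpha^2n$ is an integer, then $\ell\ge1$ and $D=0$, so $C\le(4/\pi)/\sqrt{1-2\alpha}$. Proposition 1 completes the proof. □

## 5 QUANTILE SELECTION

Let $n_i=\lfloor np_i\rfloor$ for fixed weights $p_i>0$. Equal allocation means $p_i=1$ for all $i$. Define

$$R^{\rm com}=\liminf_{n\to\infty}-\frac1n\log P^{\rm com},\qquad R^{\rm ind}=\liminf_{n\to\infty}-\frac1n\log P^{\rm ind}.$$

For sample quantiles, $R^{\rm ind}$ is the rate that Pasupathy, Szechtman, and Yücesan (2010) maximize over allocations.

**Corollary 1.** *For any tail statistics with $k_i/n_i\to\alpha_i$,*

$$R^{\rm com}\ge\Big(1-\min\Big\{\frac12,\ \frac{\max_i\alpha_ip_i}{\min_ip_i}\Big\}\Big)R^{\rm ind}.$$

*In particular, $R^{\rm com}\ge(1-\alpha)R^{\rm ind}$ under equal allocation when all $\alpha_i\le\alpha\le1/2$.*

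*Proof.* Apply Theorem 1. For every $\varepsilon>0$, the factor $\log_2(2/P^{\rm ind})$ is at most a constant times $(P^{\rm ind})^{-\varepsilon}$. □

From now on the $Y_i$ are sample quantiles at a common level $\alpha$. Our examples have $d=2$, $m=1$, $X_1\in\{0,2\}$ and $X_2\in\{1,3\}$. They extend to any $d$ and $m$ by adding populations that are constant at $-1$ or $4$. Write

$$E_1=\{X_1=0\},\qquad E_2=\{X_2=1\},\qquad\pi_1=P(E_1),\qquad\pi_2=P(E_2).$$

If $\pi_1>\alpha>\pi_2$, population 1 has the smaller quantile. An error then occurs exactly when $E_1$ has sample frequency below $\alpha$ and $E_2$ has sample frequency at least $\alpha$. By Cramér's theorem,

$$R^{\rm ind}=p_1\,\mathrm{kl}(\alpha,\pi_1)+p_2\,\mathrm{kl}(\alpha,\pi_2). \tag{6}$$

**Proposition 4.** *For every $\alpha<1/2$ there is a model in which, under equal allocation, $R^{\rm com}=(1-\alpha)R^{\rm ind}\in(0,\infty)$. Hence $1-\alpha$ cannot be increased in Corollary 1 or in the sample size in Theorem 2.*

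*Proof.* Take any $\pi_1\in(\alpha,1)$, and define $\pi_2$ by

$$\lambda:=\frac{\pi_1\pi_2}{\alpha^2}=\frac{(1-\pi_1)(1-\pi_2)}{(1-\alpha)^2}.$$

Then $0<\pi_2<\alpha$ and $1-\pi_1-\pi_2=(1-2\alpha)\lambda>0$. We may therefore make $E_1$ and $E_2$ disjoint. By (6), $R^{\rm ind}=-\log\lambda$.

Under CRN, an error occurs if $E_1$ and $E_2$ are observed exactly $\lceil\alpha n\rceil-1$ and $\lceil\alpha n\rceil$ times. This multinomial probability has decay rate

$$\alpha\log\frac{\alpha^2}{\pi_1\pi_2}+(1-2\alpha)\log\frac{1-2\alpha}{1-\pi_1-\pi_2}=-(1-\alpha)\log\lambda .$$

Thus $R^{\rm com}\le(1-\alpha)R^{\rm ind}$. Corollary 1 gives the reverse inequality. □

There is no corresponding limit on the gain. If $X_i<X_j$ almost surely for all $i\in\mathcal A$ and $j\in\mathcal B$, then $P^{\rm com}=0$ under equal allocation.

The assumption of IID replications is needed. Suppose that the two streams could be coupled arbitrarily across replications, as may happen when a shared generator is not synchronized. Then one of the events $\{Y_1=2\}$ and $\{Y_2=1\}$ could contain the other. When the two terms of (6) are equal, this halves the rate for every $\alpha$.

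### 5.1 Unequal allocations

The bound of Corollary 1 weakens as the allocation becomes more unequal. Without a further assumption this cannot be avoided. Let $E_2$ be the complement of $E_1$, with $\pi_2<\min(\alpha,1-\alpha)$. Let $p_2=\rho p_1$, where $1\le\rho<(1-\alpha)/\alpha$. For large $n$, the event $Y_1=2$ implies $Y_2=1$ under CRN, so $R^{\rm com}=p_1\mathrm{kl}(\alpha,\pi_1)$. As $\pi_2\to0$,

$$\frac{R^{\rm com}}{R^{\rm ind}}\to\frac{1-\alpha}{1-\alpha+\alpha\rho}.$$

In this example, the better population has almost all of its mass below its competitor's quantile. Once that is excluded, the loss is $O(\alpha)$ for every allocation. This includes the optimal and threshold allocations of Pasupathy, Szechtman, and Yücesan (2010).

**Proposition 5.** *Suppose that $q_1\le\dots\le q_m<q_{m+1}\le\dots\le q_d$, and that $F_i(q_d)\le1/2$ for all $i\in\mathcal A$. If $\alpha<1/9$, then for all positive weights,*

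$$R^{\rm com}\ge\Big(1-\frac{8\alpha}{1-\alpha}\Big)R^{\rm ind}.$$

*Proof.* Put $\theta=1-8\alpha/(1-\alpha)$. Fix $i\in\mathcal A$, $j\in\mathcal B$, $x\le q_d$ and a real $y$. Let $u=P(X_i<x)\le1/2$ and $v=F_j(y)$. Define $I_i(x)=\mathrm{kl}(\alpha,u)$ if $u>\alpha$, and $I_j(y)=\mathrm{kl}(\alpha,v)$ if $v<\alpha$. Otherwise set them to zero. We claim that under CRN,

$$P(Y_i\ge x,Y_j\le y)\le\exp\{-\theta[n_iI_i(x)+n_jI_j(y)]\}. \tag{7}$$

If $u\le\alpha$ or $v\ge\alpha$, this follows from Chernoff's bound for one population. If $v=0$, the probability is zero.

In the remaining case, let $L_1$ equal $\alpha/u$ on $\{X_i<x\}$ and $(1-\alpha)/(1-u)$ elsewhere. Define $L_2$ in the same way from $v$ and $\{X_j\le y\}$. Both have mean one. The covariance of the two underlying indicators is at least $-uv$, so

$$E[L_1L_2]\le1+\frac{(u-\alpha)(\alpha-v)}{(1-u)(1-v)} .$$

We have $I_i\ge(u-\alpha)^2/(2u)$ and $I_j\ge(\alpha-v)^2/(2\alpha)$. If $u\le2\alpha$, these give $(u-\alpha)(\alpha-v)\le\sqrt2\,\alpha(I_i+I_j)$. If $u>2\alpha$, then $I_i\ge(u-\alpha)/4$, and the product is at most $4\alpha I_i$. In either case,

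$$E[L_1L_2]\le e^{(1-\theta)(I_i+I_j)}.$$

On the event in (7), the product of $L_1$ over the first $n_i$ replications and $L_2$ over the first $n_j$ is at least $e^{n_iI_i+n_jI_j}$. Its mean is $(E[L_1L_2])^{\min(n_i,n_j)}$. Markov's inequality proves (7).

Now let

$$\Gamma=\min_{i\in\mathcal A,\,j\in\mathcal B}\ \inf_{x\le q_d}\,[p_iI_i(x)+p_jI_j(x)].$$

Independence and Cramér's theorem give $R^{\rm ind}\le\Gamma$.

Put $V=I_i(\min(Y_i,q_d))$ and $W=I_j(Y_j)$. The function $I_i$ is nondecreasing, and $I_j$ is nonincreasing. Taking monotone limits in (7) therefore gives

$$P(V\ge s,W\ge t)\le e^{-\theta(n_is+n_jt)},\qquad s,t\ge0 .$$

If $Y_i\ge Y_j$, the choice $x=\min(Y_j,q_d)$ shows that $p_iV+p_jW\ge\Gamma$, because $I_j$ vanishes on $[q_d,\infty)$. For any finite $\Gamma'\in[0,\Gamma]$ and any integer $J\ge1$, this event is covered by the $J$ events

$$\{p_iV\ge l\Gamma'/J,\ \ p_jW\ge(J-1-l)\Gamma'/J\},\qquad l=0,\dots,J-1 .$$

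Hence $R^{\rm com}\ge\theta\Gamma'(1-1/J)$. Let $J\to\infty$ and $\Gamma'\uparrow\Gamma$. □

### 5.2 Sequential procedures

One might try to avoid even the loss $\alpha$ by learning the dependence and sharing random numbers only when this helps. We show that a loss of order $\alpha$ remains for any procedure that keeps a fixed share of the CRN rate on every model.

Let $d=2$ and $m=1$. A sequential procedure makes $2n$ runs and then selects a population. Each run observes one population, either on a fresh replication or on one already used for the other population. The choices may depend on past outputs and on independent randomization. Let $R(P)$ be the procedure's lower decay rate, normalized by $n$, when the outputs have joint law $P$. Let $R^{\rm com}(P)$ and $R^{\rm ind}(P)$ refer to equal allocation.

The proof uses the change of measure of Kaufmann, Cappé, and Garivier (2016). The idea of constraining a procedure at one model and exploiting the constraint at another appears in Degenne (2023) and in Wang, Ariu, and Proutiere (2024).

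**Proposition 6.** *Let $\alpha\le1/4$ and $0<\eta\le1$. Suppose that $R(P)\ge(1-\eta\alpha)R^{\rm ind}(P)$ for every $P$ with $q_1\ne q_2$. Then there is a model $P^\circ$ with $0<R^{\rm com}(P^\circ)<\infty$ and*

$$R(P^\circ)\le20\sqrt\eta\,\log(8/\sqrt\eta)\;R^{\rm com}(P^\circ).$$

*Proof.* We use the two-valued models above. A run has one of six types. It is determined by the population observed and by whether the replication is fresh, has shown the other population's event $E_i$, or has shown its complement. Given the past, the law of the output depends only on the type. For a type $t$, let $D_t(Q\|P)$ be the relative entropy between these laws under $Q$ and $P$.

Let $Q_\tau$ have disjoint $E_1$ and $E_2$, with probabilities $\alpha-\tau$ and $\alpha+\tau$. For small $\tau>0$, population 2 is better and $R^{\rm ind}(Q_\tau)>0$. The procedure therefore selects population 2 with $Q_\tau$-probability tending to one.

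Let $N_t$ count the runs of type $t$. If population 1 is better under $P$, the chain rule and the data processing inequality give

$$\sum_tE_{Q_\tau}[N_t]\,D_t(Q_\tau\|P)\ge Q_\tau(\text{select }2)\log\frac1{P(\text{select }2)}-\log2 .$$

Pass to a subsequence of $n$ along which the $E_{Q_\tau}[N_t]/(2n)$ converge. Then let $\tau\downarrow0$ along a sequence on which these limits converge. We obtain a probability vector $(w_t)$, not depending on $P$, such that

$$R(P)\le2\sum_tw_tD_t(Q_0\|P) \tag{8}$$

whenever population 1 is better under $P$ and $Q_0\ll P$. Let $w^+$ be the total weight of runs that follow an observed $E_i$. Let $w^-$ be the total weight of runs that follow its complement.

First take $P=Q_{-\delta}$ and let $\delta\downarrow0$. Put $D=\delta^2/[2\alpha(1-\alpha)]$. The relative entropies in (8) are as follows.

- A fresh run contributes $D+O(\delta^3)$.
- A run following $E_i$ contributes $0$, because its output is certain under both laws.
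- A run following the complement contributes
$$\mathrm{kl}\Big(\frac\alpha{1-\alpha},\frac{\alpha\pm\delta}{1-\alpha\pm\delta}\Big)=\Big(1-\frac\alpha{1-\alpha}\Big)D+O(\delta^3).$$

By (6), $R^{\rm ind}(P)=2D+O(\delta^3)$. The hypothesis and (8) therefore imply

$$w^++\alpha w^-\le\eta\alpha. \tag{9}$$

Next let $\Delta=\alpha\sqrt\eta/4$, and define $P^\circ$ by

$$P^\circ(E_1\cap E_2)=\alpha-2\Delta,\qquad P^\circ(E_1\setminus E_2)=4\Delta,\qquad P^\circ(E_2\setminus E_1)=\Delta .$$

Population 1 is better. All four outcomes have positive probability, so $R^{\rm com}(P^\circ)<\infty$.

Under CRN, an error requires $E_2\setminus E_1$ to occur more often than $E_1\setminus E_2$. Let $Z$ be the first count minus the second. Then $P^{\rm com}\le E[2^Z]=(1-\Delta)^n$, and so $R^{\rm com}(P^\circ)\ge\Delta$.

For $P=P^\circ$, the relative entropies in (8) satisfy the following bounds.

- A fresh run contributes $\mathrm{kl}(\alpha,\alpha+2\Delta)$ or $\mathrm{kl}(\alpha,\alpha-\Delta)$. Each is at most $8\Delta^2/\alpha$.
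- A run following $E_i$ contributes $\log\frac{\alpha+2\Delta}{4\Delta}$ or $\log\frac{\alpha-\Delta}\Delta$. Each is at most $\log(\alpha/\Delta)$.
- A run following the complement contributes $\mathrm{kl}(\frac\alpha{1-\alpha},p)$ for some $p\in[\Delta,\frac\alpha{1-\alpha}]$. This is at most $2\alpha\log(2\alpha/\Delta)$.

By (8) and (9),

$$R(P^\circ)\le\frac{16\Delta^2}\alpha+4\eta\alpha\log\frac{2\alpha}\Delta=\Big(4+16\log\frac8{\sqrt\eta}\Big)\sqrt\eta\,\Delta .$$

Since $\log8>1$, the result follows. □

## 6 CONCLUDING REMARKS

With IID replications and equal sample sizes, selection by a monotone statistic of an $\alpha$-tail, $\alpha\le1/2$, loses at most a fraction $\alpha$ of its decay rate under CRN. No property of the simulation model has to be verified. For quantiles the fraction is exact, and Theorem 2 gives a finite-sample comparison that is uniform in the number of systems. Under the condition of Proposition 5, an allocation optimized for independent sampling can be run on common random numbers at a relative cost of $O(\alpha)$.

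We have not optimized the multiplicative constants in Theorems 1 and 2, and Proposition 6 determines only the order of the unavoidable loss. We do not know whether the constant 3 in Proposition 3 can be reduced to 1.
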